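# Posterior Sampling for Multi-Agent POMDPs with Imperfect Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior sampling extends from POMDPs to teams when all agents draw the same sample, which requires a common random seed. In this paper, we ask what happens when each of $I$ agents still draws an exact posterior sample, but their randomness is private, noisy, or shared only within subgroups. We show that the Bayesian regret over $K$ episodes is governed by one number, the *agreement exponent* $\rho\in[1,I]$ of the source of randomness. The optimal regret exponent is $1-1/\rho$ over priors with a value gap. When $\rho>1$, it is $1-1/\max\{\rho,2\}$ over smooth priors. Thus two agents with private coins keep the square-root rate on smooth priors, while three do not. For seeds shared within subgroups, $\rho$ is a fractional edge cover number. We finally show that, among finite sources, exact common randomness is necessary for a regret bound polynomial in the horizon, even if every agent sees the state.

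## 1 Introduction

Posterior sampling explores by drawing a model from the posterior and acting optimally for it during a whole episode (Osband et al., 2013). Tang et al. (2023) analyzed this method in episodic partially observable Markov decision processes (POMDPs) with $S$ states, $A$ actions, $O$ observations and horizon $H$. Up to polynomial factors, their Bayesian regret bound is $\sqrt{(OA)^HK}$ in general, and $\sqrt K$ when the observations are weakly revealing.

They also gave a version for teams, PS4MAPOMDPs. The agents pool their trajectories after each episode, so they hold the same posterior. They also read a common source of randomness, so they draw the same model and play parts of the same joint policy. The second assumption lets the analysis treat the team as a single agent. It fails as soon as each agent runs its own sampler on the pooled data.

In this paper, we determine how much this assumption matters. Consider a hypothesis with small posterior probability $p$ that can only be tested if all agents act on it together. Each agent acts on it with probability $p$, so it costs order $p$ per episode. With private coins it is tested with probability only $p^I$. The posterior therefore stalls near $p=K^{-1/I}$, and the regret is of order $K^{1-1/I}$. We prove that this effect, together with near ties between joint policies, determines the regret exponent for every source of randomness.

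Our *main contributions* are as follows.

(i) For every source, we give a way of coupling the agents' samples and lower bounds that hold for all couplings. Their regret exponents match, and we compute them for private coins, networks of seeds and noisy public signals.

(ii) For private coins and a constant gap, the worst-case regret is $\min\{K,A^HK^{1-1/I}\}$ up to polynomial factors. For comparison, we show that a common seed gives $\sqrt{A^HK}$ for every prior. This removes the factor $O^H$ separating the general upper and lower bounds of Tang et al.

(iii) No gap is needed for smooth priors, such as the uniform prior on all kernels. Over these priors, the exponent $1/2$ is achievable exactly when $\rho\le2$.

(iv) A finite source preserves the polynomial guarantee for weakly revealing problems if and only if the agents can compute an exactly common nonconstant random variable from it.

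The lower bounds concern posterior sampling. A team that can exchange seeds, or that runs a deterministic learning algorithm, is not subject to them.

## 2 Related Literature on Posterior Sampling and Common Randomness

Regret analyses of posterior sampling usually have a single sampler. This includes the minimax-optimal bound for tabular MDPs of Goo and Hong (2026) and the team result of Tang et al. (2023), which is the closest work to ours. Qiu et al. (2023) study posterior sampling in competitive games, and Liu and Zhang (2023) study information sharing in partially observable games. In Dimakopoulou and Van Roy (2018) and Hsu et al. (2024), several randomized agents explore parallel copies of an environment, so their actions need not fit together. Foster et al. (2023) show that shared randomness matters for no-regret learning in general-sum Markov games.

Related failures are known for one agent. Resampling at every step can make exploration exponentially slow (Russo et al., 2018), and our Proposition 4.6 is a team analogue. Approximate posteriors can under-explore (Phan et al., 2019), whereas here every agent's posterior is exact. Independent samples from one posterior are also used in dueling bandits (Sui et al., 2017). We know of no earlier work relating the regret exponent to the correlation between the agents' randomness.

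The limits of agreement without communication are classical (Gács and Körner, 1973; Ahlswede and Gács, 1976; Mossel et al., 2006; Bogdanov and Mossel, 2011). Renou et al. (2019) apply the inequality of Finner (1992) to networks of independent sources. Proposition 4.5 adapts these arguments. Our coupling is an exponential race, as in Li and El Gamal (2018), run with imperfectly correlated clocks. The confidence bound is the likelihood argument of Liu et al. (2022) and Tang et al. (2023). Proposition 4.8 uses the coverability argument of Xie et al. (2023).

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. The joint actions in which every agent plays $0$, or every agent plays $1$, are $\mathbf 0$ and $\mathbf 1$. The indicator of an event is $\mathbb 1\{\cdot\}$, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence.

**The Environment Model.** We use the multi-agent POMDP of Tang et al. (2023, Appendix E), with $I\ge2$ agents. There are $S$ states. The joint action set $\mathscr A=\prod_i\mathscr A^i$ has size $A$, and the joint observation set $\mathscr O=\prod_i\mathscr O^i$ has size $O$. The rewards $r_h(o,a)\in[0,1]$ are known. The initial law $b_1$, the transition kernels $T_h$ and the observation kernels $Z_h$ depend measurably on a parameter $\theta$ in a Borel set $\Theta\subseteq\mathbb R^d$.

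A joint policy $\pi\in\Pi$ gives each agent a deterministic rule based on its own history. For a joint trajectory $\tau\in(\mathscr O\times\mathscr A)^H$, let $\pi(\tau)=1$ if every agent's actions in $\tau$ follow its rule, and $\pi(\tau)=0$ otherwise. The law of the trajectory factors as $\mathbb P^\pi_\theta(\tau)=\pi(\tau)\mathbb P^-_\theta(\tau)$. Here $\mathbb P^-_\theta(\tau)$ is the probability of the observations in $\tau$ when its actions are played in open loop. Consequently
$$\sum_\tau\pi(\tau)=O^H,\qquad \sum_\tau\mathbb P^-_\theta(\tau)=A^H. \tag{1}$$
The value of $\pi$ is $V^\pi_\theta\in[0,H]$, and $V^*_\theta=\max_\pi V^\pi_\theta$.

**Learning Agents' Prior Knowledge.** The true parameter $\theta^*$ has a known prior $\nu^1$. All agents use the same planner. It returns $\pi_\theta$, the first optimal policy for $\theta$ in a fixed ordering of $\Pi$.

**The Source of Randomness.** A *source* is the joint law of random variables $(X_1,\dots,X_I)$. In each episode, infinitely many independent copies are drawn. Agent $i$ receives their $i$-th coordinates, together with unlimited private coins. We call this its *signal* $\xi_i$. Signals are independent of $\theta^*$ and of all earlier episodes.

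Events $E_1,\dots,E_I$ are *local* if each $E_i$ is determined by $\xi_i$. A number $\sigma$ is *attainable* if there are $p\in(0,1)$ and local events with $\mathbb P(E_i)\le p$ for all $i$ and $\mathbb P(\bigcap_iE_i)\ge p^\sigma$. The **agreement exponent** $\rho$ is the infimum of the attainable numbers. Then $1\le\rho\le I$, every $\sigma>\rho$ is attainable, and all local events satisfy
$$\mathbb P\Big(\bigcap_iE_i\Big)\le\Big(\max_i\mathbb P(E_i)\Big)^{\rho}. \tag{2}$$

**Learning Agents' Interaction with the Environment.** Before episode $k$, all agents know $\mathcal D_k=(\tau^1,\dots,\tau^{k-1})$ and the posterior
$$\nu^k(d\theta)\propto\nu^1(d\theta)\prod_{j<k}\mathbb P^-_\theta(\tau^j).$$
An *implementation* of posterior sampling is any rule by which agent $i$ computes a sample $\theta^k_i$ from $\mathcal D_k$ and its current signal, such that $\theta_i^k$ has law $\nu^k$ given $\mathcal D_k$. Agent $i$ plays its component of $\pi_{\theta^k_i}$. Let $\hat\pi^k$ be the resulting joint policy, and define
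$$p_k(\tau)=\nu^k\{\theta:\pi_\theta(\tau)=1\},\qquad q_k(\tau)=\mathbb E[\hat\pi^k(\tau)\mid\mathcal D_k].$$
Given $(\mathcal D_k,\theta^*)$, the next trajectory has law $q_k(\tau)\mathbb P^-_{\theta^*}(\tau)$. Hence $\nu^k$ is the true posterior, although the agents never see each other's samples.

PS4MAPOMDPs is the implementation in which all samples coincide. In *independent sampling*, the agents use only their private coins.

**Objectives.** We study the Bayesian regret
$$\mathrm{BReg}(K)=\mathbb E\sum_{k=1}^K\big(V^*_{\theta^*}-V^{\hat\pi^k}_{\theta^*}\big).$$

**Proposed Algorithm.** To use a correlated source, the agents first try to agree on a trajectory that their policies should allow.

> **Algorithm 1** (agent $i$, episode $k$, attainable exponent $\sigma$)
> 1. Select a trajectory $\tilde\tau_i$ with probabilities $p_k(\tau)/O^H$, using the race of Lemma A.1.
> 2. With unused private coins, draw $\theta^k_i$ from $\nu^k$ conditioned on $\pi_\theta(\tilde\tau_i)=1$.
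> 3. Play component $i$ of $\pi_{\theta_i^k}$, share the local trajectory, and update the posterior.

By (1), the probabilities in Step 1 sum to one. The law of $\theta^k_i$ is $\sum_\tau O^{-H}\pi_\theta(\tau)\,\nu^k(d\theta)=\nu^k(d\theta)$, so Algorithm 1 is an implementation. We make no claim about its running time.

**Assumptions on the Environment.** The *gap* $\delta(\theta)$ is the smallest positive value of $V^*_\theta-V_\theta^{\pi_{\theta'}}$ over $\theta'\in\Theta$, or $H$ if there is none. It is positive because $\Pi$ is finite. Our first bound holds for every prior and is stated in terms of $\delta$. The second uses the following assumption.

**Assumption 3.1 (smooth prior).** We have $\Theta\subseteq[0,1]^d$, and $\nu^1$ has a bounded Lebesgue density. Each of $b_1,T_1,\dots,T_{H-1},Z_1,\dots,Z_H$ is affine in $\theta$, and no coordinate of $\theta$ enters two of them.

The uniform prior on all time-dependent kernels is an example. The assumption places no condition on the rewards or on how informative the observations are.

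## 4 Main Results

The upper bounds cover two implementations at once:

- For independent sampling, set $\sigma=I$ and $B=1$.
- For Algorithm 1 with an attainable $\sigma$, set $B=C_\sigma O^H$, where $C_\sigma$ is the constant of Lemma A.1.

Let
$$\beta=1+2\log K+2H(S^2A+SO)\log\big(1+2HK\max\{S,O\}\big).$$

**Theorem 4.1.** *For every prior and every $\Delta\in(0,H]$,*
$$\mathrm{BReg}(K)\le 2HIK\,\nu^1(\delta<\Delta)+4HI+\frac{8H^2I}{\Delta}\Big(\frac{257H^2\beta}{\Delta^2}\Big)^{1/\sigma}BA^HK^{1-1/\sigma}.$$

Neither implementation depends on $K$ or $\Delta$. In particular, independent sampling has regret $o(K)$ against the team optimum under every fixed prior. The next result shows that the exponent cannot be improved.

**Proposition 4.2.** *Let $H\ge4$ and $|\mathscr A^i|\ge2$ for all $i$. There is a problem with $S\le2A+6$, $|\mathscr O^i|\le A+6$ and $\delta\ge1/8$ such that, for every source, every implementation and every $K$,*
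$$\mathrm{BReg}(K)\ge\tfrac1{384}\min\big\{K,\ A^{H-3}K^{1-1/\rho}\big\}.$$

For private coins, where $\rho=I$, the two bounds also match in their exponential dependence on $H$. We next turn to smooth priors, whose gaps can be arbitrarily small.

**Theorem 4.3.** *Under Assumption 3.1, there is a constant $C$, depending on the problem and the implementation, such that for all $K\ge3$,*
$$\mathrm{BReg}(K)\le\begin{cases}C\,K^{1-1/\sigma}(\log K)^{1/\sigma}&\text{if }\sigma>2,\\ C\,\sqrt K\,(\log K)^{2H+1/2}&\text{if }\sigma\le2.\end{cases}$$

**Proposition 4.4.** *There is a one-parameter model with $H=S=2$, binary actions and states seen by every agent, for which the following hold for every source and implementation.*

*(a) Under a fixed prior satisfying Assumption 3.1, for all $K$,*
$$\mathrm{BReg}(K)\ge\max\Big\{\tfrac1{384}K^{1-1/\rho},\ \tfrac1{16}(1-2^{1-\rho})\sqrt K\Big\}.$$

*(b) For each $K$, there is a two-point prior under which $\mathrm{BReg}(K)\ge\frac18(1-2^{1-\rho})K$.*

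So for $\rho>1$, the optimal exponent over smooth priors is $1-1/\max\{\rho,2\}$. Here "optimal" means the infimum over implementations. By (b), no sublinear bound holds uniformly over all priors. It remains to compute $\rho$.

**Proposition 4.5.**

*(a) (Network of seeds.) Let $\mathcal E$ be a family of nonempty subsets of $[I]$ containing the singletons. Suppose that the members of each $e\in\mathcal E$ share an independent uniform seed. Then $\rho$ is attainable and equals the fractional edge cover number*
$$\min\Big\{\sum_e w_e:\ w\ge0,\ \sum_{e\ni i}w_e\ge1\text{ for all }i\Big\}.$$

*(b) (Noisy public signal.) Let $X$ be a uniform sign, and obtain each $X_i$ by independently flipping $X$ with probability $(1-\lambda)/2$, where $\lambda\in[0,1]$. Then $\rho=I/(1+(I-1)\lambda^2)$.*

*(c) A source with finite support has $\rho=1$ if and only if it has a common part. This means a nonconstant random variable that is almost surely a function of each $X_i$ separately.*

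| Randomness | $\rho$ | Optimal exponent with a gap | Exponent $1/2$ on smooth priors iff |
|---|---|---|---|
| Private coins | $I$ | $1-1/I$ | $I=2$ |
| A seed for every $r<I$ agents | $I/r$ | $1-r/I$ | $I\le2r$ |
| Noisy public signal, $\lambda<1$ | $\frac{I}{1+(I-1)\lambda^2}$ | $(1-1/I)(1-\lambda^2)$ | $\lambda^2\ge\frac{I-2}{2I-2}$ |

For example, pairwise seeds preserve the square-root rate for four agents but not for five. A public signal with $\lambda\ge1/\sqrt2$ preserves it for teams of every size.

The dependence on the horizon is more fragile than the exponent.

**Proposition 4.6.** *For each $H\ge3$, there is a problem with $S\le2H$, binary actions, $\delta\ge1/(2H)$ and states seen by every agent, such that every implementation satisfies*
$$\mathrm{BReg}(K)\ge\tfrac38K\qquad\text{for all }K\le2^{(\rho-1)(H-2)-1}.$$

**Corollary 4.7.** *Fix $I$ and a source with finite support. Posterior sampling can be implemented with regret $\mathrm{poly}(S,A,O,H,\alpha^{-1},\log K)\sqrt K$ on all undercomplete $\alpha$-weakly revealing problems if and only if the source has a common part.*

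*Proof.* Infinitely many copies of a common part yield a common uniform seed, so Proposition E.1 of Tang et al. (2023) gives the bound. Without a common part, $\rho>1$ by Proposition 4.5(c). The observation matrices in Proposition 4.6 have smallest singular value $\alpha=1$, and $O=S^I$. Taking the largest permitted $K$ and letting $H\to\infty$ rules out the bound. ∎

Finally, we record the general bound with a common seed.

**Proposition 4.8.** *For every prior, PS4MAPOMDPs satisfies*
$$\mathrm{BReg}(K)\le2H+6H\sqrt{\beta A^HK\log(1+KA^H)}.$$
*The same bound holds for a single agent.*

Up to polynomial factors, this matches the $\Omega(\sqrt{A^{H-1}K})$ lower bound of Tang et al. (2023, Proposition 4.3). In the worst case with a constant gap, a team therefore needs about $A^H$ episodes to learn with a common seed, and about $A^{IH}$ with private coins.

## 5 Proof Outline

Complete proofs are in the appendices.

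### 5.1 Regret Lower Bounds

In each construction, evidence about a hypothesis arrives only when all agents act on it. Inequality (2) bounds the probability of this event, whatever the coupling. The following lemma then shows that the posterior stalls.

**Lemma 5.1.** *Let $z_k\ge0$ be a function of $\mathcal D_k$, and let $0<t\le(2K)^{-1/\rho}$. Suppose that $z_1\ge t/3$, that $z_{k+1}\ge z_k/3$, and that $\mathbb P(z_{k+1}\ne z_k\mid\mathcal D_k,\theta^*)\le z_k^\rho$. Then*
$$\mathbb P\Big(\min_{k\le K}z_k\ge t/3\ \Big|\ \theta^*\Big)\ge\tfrac12.$$

*Proof.* To fall below $t/3$, the sequence must change in an episode with $z_k<t$. By a union bound, this has probability at most $Kt^\rho\le1/2$. ∎

### 5.2 Regret Upper Bounds

The usual regret decomposition needs the executed policy to be optimal for a posterior sample. Here $\hat\pi^k$ may be optimal for no model at all. We instead count the episodes in which some agent samples a model with the wrong optimal policy. Such a sample can be traced to an underexplored trajectory, meaning one for which
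$$N_k(\tau)=\sum_{j<k}q_j(\tau)$$
is small. The next lemma bounds how often a sample allows such a trajectory. It is the only place where the source enters.

**Lemma 5.2.** *For both implementations, $q_k(\tau)\ge(p_k(\tau)/B)^\sigma$. Hence, along every history, for every $\tau$ and $n>0$,*
$$\sum_{k=1}^Kp_k(\tau)\,\mathbb 1\{N_k(\tau)<n\}\le B(n+1)^{1/\sigma}K^{1-1/\sigma}.$$

Theorem 4.1 follows by taking $n$ of order $H^2\beta/\Delta^2$. For Theorem 4.3, we let $n$ depend on $\theta^*$. Value differences are affine in each coordinate of $\theta$, which makes near ties sufficiently rare.

## 6 Conclusions

We determined the regret exponent of multi-agent posterior sampling as a function of the randomness available to the team. The square-root rate on smooth priors tolerates considerable imperfection, since it needs only $\rho\le2$. Polynomial dependence on the horizon fails for every $\rho>1$.

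Two questions remain. We do not know whether the factor $O^H$ in the bound for Algorithm 1 is necessary when $1<\rho<I$. Also, Assumption 3.1 excludes parameters shared across time steps. For continuous priors of that kind we prove sublinear regret, but not a sharp exponent.

## A Agreement Results

### A.1 A Race with Correlated Clocks

**Lemma A.1.** *Let $\sigma$ be attainable. There is $C_\sigma\ge1$, depending only on the source and $\sigma$, with the following property. For every probability vector $w$ on a finite set, each agent can select an element with law $w$ from its signal, in such a way that*
$$\mathbb P(\text{all agents select }x)\ge\big(w(x)/C_\sigma\big)^\sigma\quad\text{for every }x.$$

*Proof.* Take $p$ and local events $E_i$ witnessing that $\sigma$ is attainable. Enlarge them with private coins so that $\mathbb P(E_i)=p$ for all $i$. The signals can be split into countably many independent copies, so we have independent copies of $(E_1,\dots,E_I)$.

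Let $G_i$ count the copies of $E_i$ that occur before the first one that fails. Then $\mathbb P(G_i\ge j)=p^j$. Agent $i$ privately draws $U_i$ uniformly from $(p^{G_i+1},p^{G_i})$, so $U_i$ is uniform on $(0,1)$. For $t\in(p^j,p^{j-1}]$,
$$\mathbb P(\max_iU_i\le t)\ge\mathbb P(\min_iG_i\ge j)\ge p^{\sigma j}\ge(pt)^\sigma. \tag{3}$$

Generate an independent such tuple $(U_{i,x})_i$ for each $x$ with $w(x)>0$. Put $Y_{i,x}=-\log(1-U_{i,x})$. Agent $i$ selects the $x$ minimizing $Y_{i,x}/w(x)$. For fixed $i$, these ratios are independent exponentials with rates $w(x)$, so the selection has law $w$.

All agents select $x$ if the following two independent events occur:

- $Y_{i,x}\le w(x)/(2I)$ for all $i$. By (3) and the bound $1-e^{-y}\ge y/2$ on $[0,1]$, this has probability at least $(pw(x)/(4I))^\sigma$.
- $Y_{i,x'}>w(x')/(2I)$ for all $i$ and all $x'\ne x$. By a union bound, this has probability at least $1/2$.

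Since $\sigma\ge1$, we may take $C_\sigma=8I/p$. ∎

### A.2 Proof of Proposition 4.5

**(a)** Let $w$ be an optimal fractional cover, with value $\rho^*$, and let $U_e$ be the seed of $e$. Define
$$E_i=\{U_e\le2^{-w_e}\text{ for all }e\ni i\}.$$
Then $\mathbb P(E_i)\le1/2$ and $\mathbb P(\bigcap_iE_i)=2^{-\rho^*}$. So $\rho^*$ is attainable.

By linear programming duality, there are $y_i\ge0$ with $\sum_iy_i=\rho^*$ and $\sum_{i\in e}y_i\le1$ for every $e$. For such weights, the inequality of Finner (1992) states the following. If the variables $W_e$ are independent and each $f_i\ge0$ is a function of $(W_e)_{e\ni i}$, then
$$\mathbb E\prod_if_i^{y_i}\le\prod_i(\mathbb Ef_i)^{y_i}.$$
Let $W_e$ be all the randomness assigned to $e$, and let $f_i$ be the indicator of a local event. This gives (2) with exponent $\rho^*$, so $\rho\ge\rho^*$.

**(b)** Put $s=1+(I-1)\lambda^2$, and let $\mathsf T_\lambda$ be the noise operator on sequences of signs. Hypercontractivity (Bonami, 1970) states that $\|\mathsf T_\lambda f\|_I\le\|f\|_s$.

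Let $f_i\in[0,1]$ be the conditional probability of $E_i$ given agent $i$'s signs. The signals are independent given the noiseless signs. By Hölder's inequality,
$$\mathbb P\Big(\bigcap_iE_i\Big)=\mathbb E\prod_i\mathsf T_\lambda f_i\le\prod_i\|\mathsf T_\lambda f_i\|_I\le\prod_i\mathbb P(E_i)^{1/s}.$$
Hence $\rho\ge I/s$.

The converse is clear for $\lambda=1$, so let $\lambda<1$. The normalized sums of the agents' signs converge in law to a Gaussian vector $G$ with unit variances and correlations $\lambda^2$. Passing to the limit in (2) gives, for $x>0$,
$$\mathbb P(\min_iG_i>x)\le e^{-\rho x^2/2}.$$
The all-ones vector is an eigenvector of the covariance matrix, with eigenvalue $s$. Integrating the density over $[x,x+1]^I$ bounds the left side below by $\exp(-Ix^2/(2s)-\mathcal O(x))$. Letting $x\to\infty$ gives $\rho\le I/s$.

**(c)** A common part supplies a nontrivial event that every agent observes, so $\rho=1$.

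Suppose there is no common part. Append an independent private fair bit to each $X_i$. This creates no common part, and copies of these bits can serve as the private coins. Call the resulting law $\mu$, restricted to its support.

For a law $Q$ on this support, let $Q_i$ be its $i$-th marginal, and put $Q^{(i)}(x)=Q_i(x_i)\mu(x)/\mu_i(x_i)$. By the chain rule and Pinsker's inequality,
$$D(Q\|\mu)-D(Q_i\|\mu_i)=D(Q\|Q^{(i)})\ge\tfrac12\|Q-Q^{(i)}\|_1^2.$$

The map $v\mapsto(v-v^{(i)})_{i\in[I]}$ is linear on signed measures and vanishes at $\mu$. If it vanishes at $v$, then $v/\mu$ is a function of each $x_i$ separately and is therefore constant. So the map is injective on measures of total mass zero. By finite dimensionality, there is $c>0$ with
$$\sum_i\|Q-Q^{(i)}\|_1^2\ge c\|Q-\mu\|_1^2\ge c\min_x\mu(x)\,D(Q\|\mu).$$
The last step bounds $D$ by the $\chi^2$ divergence. Thus, for some $s\in(0,I)$ and all $Q$,
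$$\sum_iD(Q_i\|\mu_i)\le s\,D(Q\|\mu). \tag{4}$$

Inequality (4) also holds for $\mu^{\otimes n}$. To see this, expand its right side by the chain rule and apply (4) to each copy given all earlier copies. In the $i$-th term, conditioning only on the earlier $i$-th coordinates can only decrease the divergence, by convexity.

Now take $Q=\mu^{\otimes n}(\cdot\mid\bigcap_iE_i)$. Since $Q_i$ is supported on $E_i$, we obtain $\mathbb P(\bigcap_iE_i)\le\prod_i\mathbb P(E_i)^{1/s}$. This extends by approximation to events depending on infinitely many copies. Hence $\rho\ge I/s>1$. ∎

## B Proof of Regret Lower Bounds

### B.1 Proof of Proposition 4.2

**Construction.** Let $m=H-3$, $N=A^m$ and $\Theta=\{\varnothing\}\cup\mathscr A^m$. The prior gives mass $1/2$ to $\varnothing$ and mass $1/(2N)$ to each word. Reward is paid only at step $H$, according to a terminal state that all agents observe. An episode has three phases.

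1. *Entry (step 1).* Action $\mathbf 0$ leads to an absorbing state worth $1/2$. Action $\mathbf 1$ enters the next phase. Any other action leads to an absorbing state worth $0$.
2. *Dialing (steps $2,\dots,m+1$).* At each step a symbol is recorded. It equals the joint action with probability $1-1/(8m)$, and is otherwise uniform on $\mathscr A$. The next state holds this symbol, which everyone observes. It also holds a hidden flag saying whether the recorded word is a prefix of $\theta$. Under $\varnothing$ the flag is off.
3. *Vote (step $m+2$).* Action $\mathbf 0$ earns $3/8$. Action $\mathbf 1$ earns a Bernoulli reward, with mean $3/4$ if the flag is on and $1/4$ otherwise. Any other action earns $0$.

The dialing phase uses $2A$ states and $A$ observations per agent, and at most six more of each are needed.

**Optimal policies.** Under $\varnothing$, entering earns at most $3/8$, so $\pi_\varnothing$ starts with $\mathbf 0$. Under a word $w$, entering can earn at least $\frac78\cdot\frac34>\frac58$, so $\pi_w$ enters.

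After entry, every word is recorded with positive probability. Under a fixed policy, an agent's vote is a function of that word, because its own earlier actions are determined by its observations. Under $w$, the unique best joint vote is $\mathbf 1$ at the word $w$ and $\mathbf 0$ at every other word. So an agent following $\pi_w$ votes $1$ exactly when the recorded word is $w$.

It follows that $\pi_w$ earns at most $3/8$ under any parameter other than $w$. Since $\pi_\varnothing$ always earns $1/2$, we have $\delta\ge1/8$.

**The posterior.** Let $z_k(w)=\nu^k(w)/\nu^k(\varnothing)$, so $z_1(w)=1/N$. This ratio changes only after the vote $\mathbf 1$ at recorded word $w$, and then by a factor $3$ or $1/3$.

Such a vote requires all $I$ samples to equal $w$. Indeed, entry rules out the sample $\varnothing$, and the vote rules out every other word. By (2), its conditional probability is at most $\nu^k(w)^\rho\le z_k(w)^\rho$.

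Apply Lemma 5.1 with $t=\min\{(2K)^{-1/\rho},3/N\}$, and define
$$Y_k=\frac t3\,\big|\{w:z_k(w)\ge t/3\}\big|.$$
Then $Y_k\le1$, $Y_k\le\sum_wz_k(w)$, and $\mathbb E[Y_k\mid\theta^*=\varnothing]\ge Nt/6$. Therefore
$$1-\nu^k(\varnothing)=\frac{\sum_wz_k(w)}{1+\sum_wz_k(w)}\ge\frac{Y_k}2.$$

Under $\varnothing$, the team loses at least $1/8$ whenever agent 1 samples a word. Hence
$$\mathrm{BReg}(K)\ge\frac12\cdot\frac18\cdot K\cdot\frac{Nt}{12}\ge\frac1{384}\min\{K,NK^{1-1/\rho}\}.\qquad∎$$

### B.2 Proof of Proposition 4.4

The initial state is $0$, and the team earns $1$ if the second state is $1$. This has probability $1/2$ after action $\mathbf 0$, probability $\theta$ after $\mathbf 1$, and probability $0$ after any other action. Let $x_0=1/(8\sqrt K)$. For (a), the prior is uniform on $[1/4,3/4]$. For (b), it is uniform on $\{1/2-x_0,1/2+x_0\}$.

Put $z_k=\nu^k(\theta>1/2)$. Each agent's first action is $1$ with conditional probability $z_k$.

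**Step 1: The posterior stalls.** The posterior changes only after action $\mathbf 1$, which has probability at most $z_k^\rho$. The likelihood of either outcome then lies in $[1/4,3/4]$, so $z_{k+1}\ge z_k/3$. Lemma 5.1 with $t=(2K)^{-1/\rho}$ gives $\mathbb E[z_k\mid\theta^*]\ge t/6$.

Under the prior of (a), $\theta^*\le3/8$ with probability $1/4$. In that case the team loses at least $1/8$ whenever agent 1 plays $1$. Thus
$$\mathrm{BReg}(K)\ge\frac14\cdot\frac18\cdot\frac{Kt}6\ge\frac1{384}K^{1-1/\rho}.$$

**Step 2: Near ties.** By (2), the first action is neither $\mathbf 0$ nor $\mathbf 1$ with probability at least
$$1-z_k^\rho-(1-z_k)^\rho\ge(1-2^{1-\rho})\min\{z_k,1-z_k\}.$$
For $z\le1/2$, this inequality follows from $(1-z)^\rho\le1-z$ and $z^\rho\le2^{1-\rho}z$. The other case is symmetric. Each such episode costs at least $1/2$.

The quantity $\mathbb E\min\{z_k,1-z_k\}$ is the Bayes error for deciding from $\mathcal D_k$ whether $\theta^*>1/2$. The data can be simulated from $K$ independent Bernoulli$(\theta^*)$ variables. For $0\le x\le x_0$,
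$$K\,D\big(\mathrm{Ber}(\tfrac12+x)\,\big\|\,\mathrm{Ber}(\tfrac12-x)\big)=2Kx\log\frac{1+2x}{1-2x}\le11Kx^2\le\frac{11}{64}.$$
By Pinsker's inequality, every rule errs with probability at least $1/4$ given $|\theta^*-1/2|=x$. Consequently
$$\mathrm{BReg}(K)\ge\tfrac18(1-2^{1-\rho})\,K\,\mathbb P\big(|\theta^*-\tfrac12|\le x_0\big).$$
The last probability is $1/(2\sqrt K)$ in (a) and $1$ in (b). ∎

### B.3 Proof of Proposition 4.6

Let $m=H-2$, and let the prior be uniform on $\{0,1\}^m$. The states are *start*, *win*, the absorbing state *lose*, and the pairs in $[m]\times\{0,1\}$.

At a step $h\le m$, unequal actions lead to *lose*. If the team has not lost and all agents play $b$, the state becomes $(h,b)$ with probability $1/h$ and is otherwise unchanged. At step $m+1$, state $(j,b)$ moves to *win* with probability $3/4$ if $b=\theta_j$, and with probability $1/4$ if not. Otherwise it moves to *lose*. The only reward is $1$ for *win* at step $H$.

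If the team never disagrees, the pair written at each step is the one retained with probability $1/m$. Hence $V^*_\theta=3/4$, and an optimal policy must almost surely have all agents play $\theta_h$ at every step $h\le m$. Each wrong coordinate costs $1/(2m)$, so $\delta\ge1/(2H)$.

Consider the team's actual play. By induction, if it has not lost before step $h$, the samples agree on their first $h-1$ coordinates. The history then has positive probability under each agent's sampled policy, so each agent plays coordinate $h$ of its own sample. Thus the team survives the first $m$ steps exactly when all samples are equal.

An episode with unequal samples has value zero and leaves the posterior unchanged. While the posterior is uniform, (2) shows that all samples are equal with probability at most $2^m2^{-\rho m}$. For $K\le2^{(\rho-1)m-1}$, with probability at least $1/2$ this never happens. Hence $\mathrm{BReg}(K)\ge\frac12\cdot\frac34K$. ∎

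## C Proof of Regret Upper Bounds

Write $\theta^k=\theta^k_1$. Given $\mathcal D_k$, the parameters $\theta^k$ and $\theta^*$ are independent with law $\nu^k$. Define
$$\begin{aligned}
d_k(\theta,\theta')^2&=\sum_\tau N_k(\tau)\Big(\sqrt{\mathbb P^-_\theta(\tau)}-\sqrt{\mathbb P^-_{\theta'}(\tau)}\Big)^2,\\
\mathrm{err}(\theta,\theta')&=\big\|\mathbb P_\theta^{\pi_\theta}-\mathbb P_{\theta'}^{\pi_\theta}\big\|_{\mathrm{TV}},\\
g(\theta,\theta')&=\big(V^*_\theta-V_\theta^{\pi_{\theta'}}\big)+\big(V^*_{\theta'}-V_{\theta'}^{\pi_\theta}\big).
\end{aligned}$$

An episode has zero regret if every sampled policy equals $\pi_{\theta^*}$. Therefore
$$\mathrm{BReg}(K)\le HI\sum_{k=1}^K\mathbb P(\pi_{\theta^k}\ne\pi_{\theta^*}). \tag{5}$$
Regrouping the four values in $g$ by policy gives
$$g(\theta,\theta')\le H\big(\mathrm{err}(\theta,\theta')+\mathrm{err}(\theta',\theta)\big). \tag{6}$$

### C.1 Proof of Lemma 5.2

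If $\pi_{\theta^k_i}(\tau)=1$ for every $i$, then $\hat\pi^k(\tau)=1$. Under independent sampling, this has probability $p_k(\tau)^I$. Under Algorithm 1, it occurs whenever all agents select $\tau$. By Lemma A.1, that has probability at least $(p_k(\tau)/(C_\sigma O^H))^\sigma$. This proves the first claim.

Since $q_k\le1$, we have $\sum_kq_k(\tau)\mathbb 1\{N_k(\tau)<n\}\le n+1$. The second claim follows from $p_k\le Bq_k^{1/\sigma}$ and Hölder's inequality. ∎

### C.2 A Confidence Bound

**Lemma C.1.** *For every implementation and every $k\le K$, the event $\mathcal G_k=\{d_k(\theta^k,\theta^*)^2\le4\beta\}$ has probability at least $1-2/K$. On $\mathcal G_k$, for all $n>0$,*
$$\mathrm{err}(\theta^k,\theta^*)\le\sum_\tau\pi_{\theta^k}(\tau)\mathbb P^-_{\theta^*}(\tau)\mathbb 1\{N_k(\tau)<n\}+4\sqrt{\beta/n}. \tag{7}$$

*Proof.* Put $\epsilon=1/(2HK)$. Proposition C.1 of Tang et al. (2023) gives a finite set $\bar\Theta$ of POMDP models with
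$$\log|\bar\Theta|\le H(S^2A+SO)\log\big(1+\max\{S,O\}/\epsilon\big),$$
such that each $\theta$ has some $\bar\theta\in\bar\Theta$ with $\mathbb P^-_{\bar\theta}\ge(1+\epsilon)^{-2H}\mathbb P^-_\theta$ pointwise.

Condition on $\theta^*$ and fix $\bar\theta\in\bar\Theta$. Let
$$L_k(\bar\theta)=\prod_{j<k}\frac{\mathbb P^-_{\bar\theta}(\tau^j)}{\mathbb P^-_{\theta^*}(\tau^j)}.$$
Both $q_j\mathbb P^-_{\bar\theta}$ and $q_j\mathbb P^-_{\theta^*}$ are probability distributions. So the square root of the $j$-th factor has conditional mean
$$\sum_\tau q_j\sqrt{\mathbb P^-_{\bar\theta}\mathbb P^-_{\theta^*}}=1-\frac12\sum_\tau q_j\Big(\sqrt{\mathbb P^-_{\bar\theta}}-\sqrt{\mathbb P^-_{\theta^*}}\Big)^2.$$
Since $1-x\le e^{-x}$, the process $\sqrt{L_k(\bar\theta)}\exp(d_k(\bar\theta,\theta^*)^2/2)$ is a nonnegative supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-1/K$ its value at time $k$ is at most $K|\bar\Theta|$ for all $\bar\theta$.

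Let $\hat\theta_k$ be the maximum likelihood estimate in $\bar\Theta$, which is a function of $\mathcal D_k$. It satisfies $L_k(\hat\theta_k)\ge(1+\epsilon)^{-2HK}\ge e^{-1}$. So with probability at least $1-1/K$,
$$d_k(\hat\theta_k,\theta^*)^2\le1+2\log(K|\bar\Theta|)\le\beta.$$
The same holds for $\theta^k$, because $(\mathcal D_k,\theta^k)$ and $(\mathcal D_k,\theta^*)$ have the same law. The triangle inequality for $d_k$ proves the first claim.

For the second, write
$$\mathrm{err}(\theta^k,\theta^*)=\sum_\tau\pi_{\theta^k}(\tau)\big(\mathbb P^-_{\theta^*}(\tau)-\mathbb P^-_{\theta^k}(\tau)\big)_+. \tag{8}$$
Where $N_k(\tau)<n$, bound the positive part by $\mathbb P^-_{\theta^*}(\tau)$. Elsewhere, use
$$(x-y)_+\le2\sqrt x\,\big|\sqrt x-\sqrt y\big|. \tag{9}$$
By Cauchy–Schwarz, those terms sum to at most $2d_k(\theta^k,\theta^*)/\sqrt n\le4\sqrt{\beta/n}$. ∎

### C.3 Proof of Theorem 4.1

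If $g(\theta,\theta')=0$, then $\pi_\theta$ and $\pi_{\theta'}$ are both optimal for both parameters. The tie-breaking rule then makes them equal. So $\pi_\theta\ne\pi_{\theta'}$ implies $g(\theta,\theta')\ge\min\{\delta(\theta),\delta(\theta')\}$.

Set $\varepsilon=\Delta/(4H)$ and $n=16\beta/\varepsilon^2$. By (6) and the exchangeability of $\theta^k$ and $\theta^*$,
$$\mathbb P(\pi_{\theta^k}\ne\pi_{\theta^*})\le2\nu^1(\delta<\Delta)+2\,\mathbb P\big(\mathrm{err}(\theta^k,\theta^*)\ge2\varepsilon\big).$$

The last term of (7) equals $\varepsilon$. Also, $\mathbb E[\pi_{\theta^k}(\tau)\mid\mathcal D_k,\theta^*]=p_k(\tau)$. Lemma C.1 and Markov's inequality therefore give
$$\mathbb P\big(\mathrm{err}(\theta^k,\theta^*)\ge2\varepsilon\big)\le\frac2K+\frac1\varepsilon\,\mathbb E\sum_\tau\mathbb P^-_{\theta^*}(\tau)\,p_k(\tau)\mathbb 1\{N_k(\tau)<n\}.$$

Sum over $k$, apply Lemma 5.2 to each $\tau$, and use (1). The total is at most
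$$2+\varepsilon^{-1}A^HB(n+1)^{1/\sigma}K^{1-1/\sigma}.$$
The theorem follows from (5) and $n+1\le257H^2\beta/\Delta^2$. ∎

### C.4 Proof of Theorem 4.3

Below, $C$ denotes constants independent of $K$ and of the auxiliary exponent $s$.

**Step 1: Near ties are rare.** The probability $\mathbb P^-_\theta(\tau)$ is a sum of products, each containing one entry from each of the $2H$ kernels. Under Assumption 3.1, $V^\pi_\theta$ is therefore a polynomial of degree at most $2H$ that is affine in each coordinate.

We claim that every nonzero polynomial $f$ of degree at most $\ell$ that is affine in each coordinate satisfies
$$\int_{[0,1]^d}|f|^{-s}\le C_f\Big(\frac2{1-s}\Big)^{\ell}\qquad\text{for all }s\in(0,1).$$
For constant $f$, take $C_f=\max\{1,1/|f|\}$. Otherwise write $f=a+\theta_jb$, where $a$ and $b$ do not involve $\theta_j$, and $b$ is nonzero with degree at most $\ell-1$. Then
$$\int_0^1|a+xb|^{-s}\,dx\le\frac2{1-s}|b|^{-s},$$
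and the claim follows by induction.

Let $\gamma(\theta)$ be the minimum of $|V^\pi_\theta-V^{\pi'}_\theta|$ over pairs of policies with different value polynomials. If there are no such pairs, the regret is zero. Otherwise $0<\gamma(\theta^*)\le H$ almost surely. Summing over the finitely many pairs and using the bounded density, we get
$$\mathbb E\,\gamma(\theta^*)^{-s}\le C(1-s)^{-2H}. \tag{10}$$

**Step 2: A bound for each true parameter.** Distinct outputs of the planner have different value polynomials, since otherwise the later one in the ordering would never be returned. Thus $\pi_\theta\ne\pi_{\theta'}$ implies $g(\theta,\theta')\ge\gamma(\theta)+\gamma(\theta')$. By (6) and exchangeability,
$$\mathbb P(\pi_{\theta^k}\ne\pi_{\theta^*})\le2\,\mathbb P\Big(\mathrm{err}(\theta^k,\theta^*)\ge\frac{\gamma(\theta^*)}{2H}\Big).$$

Apply (7) with $n=256H^2\beta/\gamma(\theta^*)^2$, so that its last term is $\gamma(\theta^*)/(4H)$. On $\mathcal G_k$, the event on the right forces some $\tau$ to satisfy $\pi_{\theta^k}(\tau)=1$ and $N_k(\tau)<n$. Given $(\mathcal D_k,\theta^*)$, such a $\tau$ exists with probability at most
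$$\min\Big\{1,\ \sum_\tau p_k(\tau)\mathbb 1\{N_k(\tau)<n\}\Big\}.$$

Lemma 5.2 holds along every history, so it applies with this random $n$. Summing over $k$ and the $(OA)^H$ trajectories, and using (5), we obtain
$$\mathrm{BReg}(K)\le4HI+CK\,\mathbb E\min\Big\{1,\Big(\frac{\beta}{K\gamma(\theta^*)^2}\Big)^{1/\sigma}\Big\}.$$

**Step 3: Averaging over the prior.** If $0<s<1$ and $s\le2/\sigma$, then $\min\{1,x^{1/\sigma}\}\le x^{s/2}$ for all $x\ge0$. By (10),
$$\mathrm{BReg}(K)\le4HI+C\beta^{s/2}K^{1-s/2}(1-s)^{-2H}.$$
Take $s=2/\sigma$ if $\sigma>2$, and $s=1-1/\log K$ otherwise. Since $\beta\le C\log K$, the theorem follows. ∎

### C.5 Proof of Proposition 4.8

Here $\hat\pi^k=\pi_{\theta^k}$ and $q_k=p_k$. Since $\mathbb EV^*_{\theta^*}=\mathbb EV^*_{\theta^k}$,
$$\mathrm{BReg}(K)\le H\sum_{k=1}^K\mathbb E\,\mathrm{err}(\theta^k,\theta^*).$$

Let $M_k(\tau)=A^{-H}+N_k(\tau)+q_k(\tau)$. Each of the weights $A^{-H}$ and $q_k$ turns every $\mathbb P^-_\theta$ into a probability distribution. So on $\mathcal G_k$,
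$$\sum_\tau M_k(\tau)\Big(\sqrt{\mathbb P^-_{\theta^k}(\tau)}-\sqrt{\mathbb P^-_{\theta^*}(\tau)}\Big)^2\le2+4\beta+2\le8\beta.$$
On this event, (8), (9) and Cauchy–Schwarz give $\mathrm{err}(\theta^k,\theta^*)\le2\sqrt{8\beta W_k}$, where
$$W_k=\sum_\tau\frac{\pi_{\theta^k}(\tau)\mathbb P^-_{\theta^*}(\tau)}{M_k(\tau)}.$$

With $M_0=A^{-H}$, we have $q_k/M_k\le\log(M_k/M_{k-1})$. By (1),
$$\sum_{k=1}^K\mathbb EW_k=\mathbb E\sum_\tau\mathbb P^-_{\theta^*}(\tau)\sum_{k=1}^K\frac{q_k(\tau)}{M_k(\tau)}\le A^H\log(1+KA^H).$$

The complements of the events $\mathcal G_k$ contribute at most $2H$ to the regret. Jensen's inequality and $2\sqrt8\le6$ complete the proof, which did not use $I\ge2$. ∎
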